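\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\Act}{\mathbb U}
\newcommand{\Exp}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\TD}{\mathsf D}
\newcommand{\mm}{\mathsf m}
\newcommand{\tV}{\widetilde V}
\newcommand{\Udsm}{\mathfrak U_{\mathsf{dsm}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Analyticity of optimal policies off a rectifiable set]{Analyticity of Optimal Stationary Policies off a Rectifiable Set in Nondegenerate Drift-Controlled Diffusions with Analytic Data}
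\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Smooth policies are known to be near optimal for nondegenerate controlled diffusions, while exactly optimal policies come from measurable selection and have no evident regularity. We consider diffusions in any dimension with controlled drift, an uncontrolled nondegenerate diffusion matrix, real analytic coefficients and running cost, and a compact subanalytic action set. For the discounted cost, the cost up to an exit time, and the ergodic cost (under a near-monotonicity or a Lyapunov condition), we prove that some optimal deterministic stationary policy is real analytic outside a closed set contained in countably many Lipschitz hypersurfaces. No convexity, transversality or genericity is assumed. If the control is scalar and enters affinely, apart from a cost term depending on the control alone, the exceptional set has locally finite hypersurface measure. With $C^\infty$ data, or with analytic data and no noise, every optimal stationary policy can be discontinuous on a set of positive Lebesgue measure. The main tool is a structure theorem for the zero set of $\Psi(x,V,\nabla V)$ when $V$ satisfies an analytic elliptic equation up to an error bounded by this analytic expression.
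\end{abstract}

\keywords{controlled diffusions, optimal feedback, switching set, unique continuation, rectifiability, Hamilton--Jacobi--Bellman equation}
\subjclass[2020]{Primary: 93E20, 49N60; Secondary: 35B60, 60J60}
\maketitle

\section{Introduction and Importance of Regular Optimal Policies}

Pradhan and Y\"uksel \cite{PY} proved that, for nondegenerate diffusions with controlled drift, restricting to Lipschitz or smooth policies does not change the optimal value. They start from an optimal policy which is only known to be measurable, and smooth it by Lusin's theorem and convolution. This leaves open how far the optimal policy itself is from being smooth. We show that, for analytic models and stationary criteria, an exactly optimal policy is already analytic away from a closed set of codimension at least one.

The question connects several lines of work:
\begin{itemize}
\item \textbf{Approximation by regular policies.} Density in the Borkar topology \cite{Bor89} yields near optimality of quantized and smooth policies \cite{PY-EJP,PY}, also with regime switching \cite{PR}. Reisinger and Zhang \cite{RZ} obtain regular feedbacks by adding an exploration term to the cost. These results concern substitutes for the optimal policy, and do not describe its discontinuities.

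\item \textbf{Structure of optimal policies.} For scalar diffusions, smoothness of the value function is studied in \cite{SS}, and threshold policies for a class of finite action problems are obtained in \cite{Miao}. In higher dimensions the implicit function theorem describes the switching set where it is transversal. We know of no earlier result on the regularity of optimal policies near degenerate switching points of general multidimensional problems, or near the boundary of a region where several actions are optimal.

\item \textbf{Regular synthesis in deterministic control.} Brunovsk\'y \cite{Bru} used subanalytic sets to construct a regular time-optimal synthesis for normal linear systems. For nonlinear analytic systems, Sussmann \cite{Sus} showed that an optimal control can be chosen with a nowhere dense set of switching times. Whether that set can be taken countable, or even null, is asked in \cite[Problem~I.B]{Agr}. We study the analogous question in the state space, in the presence of noise.

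\item \textbf{Unique continuation and nodal sets.} Nonzero solutions of second order linear elliptic equations with Lipschitz leading coefficients vanish to finite order, and their zero sets have locally finite hypersurface measure; see \cite{Aro,HS,NV}, and \cite{KLS,KN} for nodal sets in nonlinear problems. A switching function is a possibly nonlinear expression in the value function $V$ and its gradient. In general it satisfies no closed elliptic equation, and it may vanish where $V$ is not small, so these theorems do not apply to it.
\end{itemize}

\subsection*{Contributions and main results}
We assume real analytic data, a nondegenerate uncontrolled diffusion matrix, and a compact subanalytic action set, such as a finite set, a polytope, a ball or a sphere. We treat the discounted cost, the cost up to an exit time and, under either hypothesis used in \cite{PY}, the ergodic cost.
\begin{itemize}
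\item Some optimal deterministic stationary policy is real analytic outside a closed set $\Sigma$ contained in countably many Lipschitz hypersurfaces (Theorem~\ref{Tmain}). The dependence on the action may be nonlinear and nonconvex, and minimizers need not be unique.
\item If the action is scalar and enters affinely, up to a cost depending on the action alone, then $\Sigma$ has locally finite $(d-1)$-dimensional measure. The same holds for fully affine problems whose action set is a ball (Theorem~\ref{Tarea}).
\item For the discounted cost and a convex action set, smooth near optimal policies are obtained by changing the optimal policy only near $\Sigma$. For periodic scalar bang-bang problems, Lipschitz constant $L$ costs $O(L^{-2})$ (Theorem~\ref{Tsmooth}).
\item Neither analyticity nor nondegeneracy can be dropped (Examples~\ref{Ex1} and~\ref{Ex2}).
\end{itemize}
We do not treat the finite horizon cost or control of the diffusion matrix, and we do not claim that $\Sigma$ has locally finite measure in general.

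The main work is Theorem~\ref{Tzero}, on the zeros of a switching function. Zeros of finite order are handled by polynomial approximation and a covering argument in the spirit of \cite{HS,NV}. For zeros of infinite order, we adjoin to the switching function all analytic differential expressions that vanish together with it. At a suitably chosen point, finitely many of them satisfy a closed system with diagonal principal part. This step adapts the prolongation idea of Cartan, Kuranishi and Malgrange \cite{Kur,Mal}. Since $V$ is not smooth, we apply the system to a smoothing of $V$ at the scale of a Carleman weight, and conclude with the estimate of \cite{EV,NRT}.

Section~\ref{PD} sets up the problem. Section~\ref{Szero} proves the theorem on zero sets, and Sections~\ref{Sopt} and~\ref{Ssmooth} apply it to optimal and to smooth policies.

\subsection*{Notation:}
\begin{itemize}
\item $B_r(y)$ is the open ball with centre $y$ and radius $r$, and $B_r=B_r(0)$. The tensor of $k$-th derivatives of $u$ is $\nabla^ku$. ``Analytic'' means real analytic.
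\item A function $f$ is \emph{flat} at $y$ if $f(x)=O(|x-y|^N)$ as $x\to y$, for every $N$.
\item $J^k$ is the space of $k$-jets, with coordinates $(x,(p_\beta)_{|\beta|\le k})$. Points of $J^1$ are written $(x,z,p)$. We put $j^ku(x)=(x,(\partial^\beta u(x))_{|\beta|\le k})$, and $Q[u]=Q\circ j^ku$ for a function $Q$ on $J^k$. Functions on $J^k$ are also regarded as functions on $J^{k+1}$.
\item $\TD_iQ=\partial_{x_i}Q+\sum_\beta p_{\beta+e_i}\partial_{p_\beta}Q$ is the total derivative, so that $(\TD_iQ)[u]=\partial_i(Q[u])$.
\item A subset of $\Rd$ is \emph{rectifiable} if it is contained in countably many rotated graphs of Lipschitz functions of $d-1$ variables. Such a set is Lebesgue null and has Hausdorff dimension at most $d-1$. For $d=1$ it is countable.
\item A subset $\Sigma$ of an open set $\cD$ has \emph{locally bounded area} if, for each compact $K\subset\cD$, there is $C$ such that $\Sigma\cap K\cap B_r(x)$ can be covered by $C(r/\eta)^{d-1}$ balls of radius $\eta$, for all $x$ and $0<\eta\le r\le1$. Then $\mathcal H^{d-1}(\Sigma\cap K)<\infty$.
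\end{itemize}

\section{Description of the problem}\label{PD}
Let $\Act\subset\RR^m$ be nonempty and compact. The state evolves by
\[
dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x\in\Rd,
\]
where $W$ is a $d$-dimensional Wiener process. Admissible controls are non-anticipative processes with values in the probability measures on $\Act$, and functions of the action are extended to measures by integration. We write $\Udsm$ for the deterministic stationary policies $U_t=v(X_t)$, with $v$ Borel and $\Act$-valued. The running cost $c\colon\Rd\times\Act\to[0,\infty)$ is bounded, and $a=\frac12\sigma\sigma^{\mathsf T}$. We assume:
\begin{itemize}
\item[(A1)] \emph{Analyticity:} $\sigma$ is analytic on $\Rd$, the functions $b$ and $c$ are analytic on a neighbourhood of $\Rd\times\Act$, and $\Act$ is subanalytic.
\item[(A2)] \emph{Growth:} $\sup_{\zeta\in\Act}\langle b(x,\zeta),x\rangle^++\|\sigma(x)\|^2\le C(1+|x|^2)$ on $\Rd$.
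\item[(A3)] \emph{Nondegeneracy:} $a(x)$ is positive definite for every $x$.
\end{itemize}
Every $v\in\Udsm$ then gives a unique strong solution \cite[Theorem~2.2.12]{ABG}.

\subsection{Cost Criteria}
The \emph{discounted cost}, with $\alpha>0$, and the \emph{ergodic cost} are
\[
\cJ^U_\alpha(x)=\Exp^U_x\int_0^\infty e^{-\alpha t}c(X_t,U_t)\,dt,\qquad
\cE_x(U)=\limsup_{T\to\infty}\frac1T\,\Exp^U_x\int_0^Tc(X_t,U_t)\,dt .
\]
Their optimal values are $V_\alpha(x)=\inf_U\cJ_\alpha^U(x)$ and $\cE^*=\inf_{x,U}\cE_x(U)$. Whenever the ergodic cost is considered, we assume one of the following:
\begin{itemize}
\item[(A4)] $\liminf_{|x|\to\infty}\min_\zeta c(x,\zeta)>\cE^*$.
\item[(A5)] There are a constant $C$, a $C^2$ function $\mathcal V>1$ and a locally Lipschitz function $h>0$, both with compact sublevel sets, such that $\Tr(a\nabla^2\mathcal V)+b\cdot\nabla\mathcal V\le C-h$ on $\Rd\times\Act$.
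\end{itemize}
The \emph{cost up to the exit time} $T_O$ from a smooth bounded domain $O$ is
\[
\Exp^U_x\Big[\int_0^{T_O}e^{-\int_0^t\delta(X_s,U_s)ds}c(X_t,U_t)\,dt+e^{-\int_0^{T_O}\delta(X_s,U_s)ds}c_e(X_{T_O})\Big].
\]
Here $\delta\ge0$ is analytic near $\overline O\times\Act$, and $c_e\in W^{2,p}(O)$ for some $p>d$. A policy is \emph{optimal} if it attains the optimal value from every initial state.

For the three criteria, in the above order, let $(\cD,\delta,\rho)$ stand for $(\Rd,\alpha,0)$, $(\Rd,0,\cE^*)$ and $(O,\delta,0)$. Set
\begin{equation}\label{EH}
\cA u=\Tr(a\nabla^2u),\qquad H(x,z,p)=\min_{\zeta\in\Act}\big[b(x,\zeta)\cdot p-\delta(x,\zeta)z+c(x,\zeta)\big]-\rho .
\end{equation}
We use the following known fact. In each case there is $V\in C^2(\cD)$ with
\begin{equation}\label{EHJB}
\cA V+H[V]=0\quad\text{in }\cD,
\end{equation}
such that $v\in\Udsm$ is optimal whenever $v(x)$ attains the minimum in \eqref{EH} at $j^1V(x)$ for all $x\in\cD$. In the discounted case $V=V_\alpha$. See \cite[Theorems~3.5.6, 3.6.10, 3.7.11 and~3.7.12]{ABG} and \cite[p.~229]{Bor05}. Solutions in $W^{2,p}_{\rm loc}$ with $p>d$ are $C^2$ by Schauder theory, because $H$ is locally Lipschitz.

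\subsection{Problems Studied}
\begin{itemize}
\item \textbf{Regularity.} Is there an optimal $v^*\in\Udsm$ which is analytic on an open set of full measure?
\item \textbf{Size of the exceptional set.} Does the remaining set have codimension at least one, and when is its area locally finite?
\end{itemize}

\section{Rectifiability of Switching Sets}\label{Szero}
In this section $\cD\subset\Rd$ is any connected open set, $a$ is analytic and positive definite on $\cD$, and $V\in C^2(\cD)$. The functions $F$ and $\Psi$, with values in $\RR$ and $\RR^q$, are analytic on a neighbourhood of $j^1V(\cD)$. We put
\[
G[u]=\cA u+F[u],\qquad\phi=\Psi[V],\qquad Z=\{x\in\cD:\phi(x)=0\}.
\]

\begin{theorem}\label{Tzero}
Suppose that
\begin{equation}\label{Eineq}
|G[V]|\le|\Psi[V]|\quad\text{in }\cD .
\end{equation}
\begin{itemize}
\item[(i)] The set $Z\setminus\inte Z$ is rectifiable.
\item[(ii)] If $F$ and $\Psi$ are affine in $(z,p)$, then $Z=\cD$ or $Z$ has locally bounded area.
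\end{itemize}
\end{theorem}

We assume \eqref{Eineq} for the rest of the section. Let $Z_\infty$ be the set of points where $\phi$ is flat, and let $M(y,r)=\sup_{B_r(y)}|\phi|$. Fix an arbitrary closed ball $\cD_0\subset\cD$. Unless stated otherwise, constants may depend on $a,F,\Psi,V,\cD_0$, but not on centres and radii.

\subsection{Local Replacement}

\begin{lemma}\label{Lrep}
For some $r_0\in(0,1)$, with $3r_0$ less than the distance from $\cD_0$ to $\cD^c$, the following holds. For $y\in\cD_0$ and $r\le r_0$ there is $V_{y,r}\in C^\infty(B_r(y))$ such that $G[V_{y,r}]=0$ and
\begin{align}
r^{-1}|V_{y,r}-V|+|\nabla(V_{y,r}-V)|&\le CrM(y,r)&&\text{on }B_r(y),\label{R1}\\
|\nabla^kV_{y,r}|&\le C_kr^{2-k}&&\text{on }B_{3r/4}(y),\quad k\ge2.\label{R2}
\end{align}
If $r/2\le r'\le2r$, then on $B_{r/2}(y)\cap B_{r'/2}(y')$,
\begin{equation}\label{R3}
|\nabla^k(V_{y,r}-V_{y',r'})|\le C_kr^{2-k}\big(M(y,r)+M(y',r')\big),\qquad k\ge0 .
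\end{equation}
\end{lemma}

\begin{proof}
Let $\|w\|=\sup_{B_r(y)}(r^{-1}|w|+|\nabla w|)$, and let $\cA^{-1}$ be the solution operator in $B_r(y)$ with zero boundary values. The rescaled $W^{2,p}$ estimate \cite[Chapter~9]{GT} gives $\|\cA^{-1}f\|\le Cr\|f\|_\infty$. By \eqref{Eineq}, for small $r_0$ the map
\[
w\mapsto\cA^{-1}\big(F[V]-F[V+w]-G[V]\big)
\]
is a contraction of $\{\|w\|\le2CrM(y,r)\}$. Let $V_{y,r}=V+w$, with $w$ the fixed point. This proves \eqref{R1}.

The function $x\mapsto r^{-2}\big(V_{y,r}(y+rx)-V(y)-r\nabla V(y)\cdot x\big)$ is uniformly bounded in $C^1(B_1)$. It solves a semilinear equation whose coefficients and nonlinearity are uniformly bounded in every $C^k$. Interior $W^{2,p}$ and Schauder estimates give smoothness and \eqref{R2}.

Consider a ball of radius $r/8$ about a point of the intersection. There $w=V_{y,r}-V_{y',r'}$ solves $\cA w+f_1\cdot\nabla w+f_0w=0$, where $f_0,f_1$ are averages of first derivatives of $F$. By \eqref{R2}, $|\nabla^kf_i|\le C_kr^{-k}$. Interior estimates and \eqref{R1} give \eqref{R3}.
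\end{proof}

The same mean value formula and Leibniz' rule give the following. Suppose that, at some point, $u_1$ and $u_2$ have $1$-jets close to that of $V$, that $|\nabla^ku_i|\le C_kr^{2-k}$ for $k\ge2$, and that $|\nabla^k(u_1-u_2)|\le C_kr^{2-k}\mu$ for $k\ge0$. Then, at that point,
\begin{equation}\label{Ecomp}
|\nabla^k(\Psi[u_1]-\Psi[u_2])|\le C_k'r^{1-k}\mu,\qquad|\nabla^k(G[u_1]-G[u_2])|\le C_k'r^{-k}\mu .
\end{equation}
Apply \eqref{R3} and \eqref{Ecomp} to the radii $r,2r,4r,\dots\le r_0$, and \eqref{R2} to the largest of them. Summing, we obtain on $B_{r/2}(y)$
\begin{equation}\label{Etel}
|\nabla^{k+1}V_{y,r}|+|\nabla^k\Psi[V_{y,r}]|\le C_k\Big(1+\sum_{s\in\{r,2r,4r,\dots\},\ s\le r_0}s^{1-k}M(y,s)\Big).
\end{equation}

\begin{lemma}\label{Ldich}
\begin{itemize}
\item[(i)] For every $N$ we have $M(y,r)\le C_Nr^N$ for all $y\in Z_\infty\cap\cD_0$ and $r\le r_0$.
\item[(ii)] Let $x_0\in\cD\setminus Z_\infty$. There are $N\ge1$, $C$ and $r_1>0$ such that, for $y\in B_{r_1}(x_0)$ and $r\le r_1$, we have $M(y,r)\ge r^N$ and
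\begin{equation}\label{Epoly}
\sup_{B_r(y)}|\phi-P_{y,r}|\le Cr^{1/2}M(y,r)
\end{equation}
for some $\RR^q$-valued polynomial $P_{y,r}$ of degree at most $N$. In particular, $Z_\infty$ is closed in $\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $N\ge1$ and $y\in\cD_0$. Put $\mu(r)=r^{-N}M(y,r)$ and $\mu^*(r)=\max\{1,\sup_{r\le s\le r_0}\mu(s)\}$. For $r\le r_0/2$, let $P_{y,r}$ be the Taylor polynomial of degree $N$ of $\Psi[V_{y,2r}]$ at $y$. By \eqref{R1}, and \eqref{Etel} with $k=N+1$,
\begin{equation}\label{Epoly0}
\sup_{B_r(y)}|\phi-P_{y,r}|\le Cr^{N+1}\log(r_0/r)\,\mu^*(r)\le Cr^{N+1/2}\mu^*(r).
\end{equation}
For a polynomial $P$ of degree at most $N$, the quantity $\|P\|_s=\max_ks^{k-N}|\nabla^kP(y)|$ is nonincreasing in $s$ and comparable to $s^{-N}\sup_{B_s(y)}|P|$. If $r\le t\le t'\le\min\{2t,s\}$ and $s\le r_0/2$, then \eqref{Epoly0} gives
\[
\|P_{y,t'}-P_{y,t}\|_s\le\|P_{y,t'}-P_{y,t}\|_t\le Ct^{1/2}\mu^*(r).
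\]
Summing over $t=r,2r,\dots$ yields $\|P_{y,s}\|_s\le\|P_{y,r}\|_r+Cs^{1/2}\mu^*(r)$, and hence
\[
\mu(s)\le C\mu(r)+Cs^{1/2}\mu^*(r).
\]
Choose $\bar s\le r_0/2$ with $C\bar s^{1/2}\le\frac12$, and take the supremum over $s\in[r,\bar s]$. As $\mu^*(\bar s)$ is bounded uniformly in $y$, we get
\begin{equation}\label{Edoub}
\mu^*(r)\le C_N\big(1+\mu(r)\big),\qquad r\le\bar s .
\end{equation}
If $y\in Z_\infty$, letting $r\to0$ proves (i).

For (ii), take $\cD_0$ centred at $x_0$. There are $N$ and $r_1\le\bar s$ such that $\mu(r_1)>2C_N$ for $y=x_0$, and by continuity for all nearby $y$. For such $y$ and $r\le r_1$ we have $\mu^*(r)>2C_N$, so \eqref{Edoub} gives $\mu^*(r)\le2C_N\mu(r)$. Thus $\mu(r)\ge1$, and \eqref{Epoly0} becomes \eqref{Epoly}. Finally, decrease $r_1$.
\end{proof}

\subsection{Zeros of Finite Order}

\begin{lemma}\label{Lcover}
In the setting of Lemma~\ref{Ldich}(ii), the set $Y=Z\cap B_{r_1}(x_0)$ is rectifiable and has locally bounded area.
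\end{lemma}

\begin{proof}
Let $s_j=\theta^j$, where $\theta\in(0,\frac12)$ is small and depends only on $d,N,q$. For $y\in Y$ put
\[
P^j_y=P_{y,s_j},\qquad\mm(y,j)=\max_{k\le N}s_j^k|\nabla^kP^j_y(y)|,
\]
and let $\nu(y,j)$ be the least $k$ attaining the maximum. By \eqref{Epoly} and the equivalence of norms on polynomials, $\mm(y,j)$ is comparable to $M(y,s_j)>0$ for large $j$. For the same reasons there are numbers $\epsilon_j=C's_j^{1/2}$ such that
\begin{equation}\label{Ecmp}
\sup_{B_{s_j}(y)}|\phi-P_y^j|\le\epsilon_j\mm(y,j),\qquad
s_l^k|\nabla^k(P^l_{y'}-P^j_y)(y')|\le\epsilon_j\mm(y,j)
\end{equation}
for all $k$, whenever $y,y'\in Y$ and $B_{s_l}(y')\subset B_{s_j}(y)$. We use only $j\ge j_0$, where $j_0$ is so large that $\sum_{j\ge j_0}\epsilon_j\le\theta^{4N}$. Since $\phi(y)=0$, we have $\nu(y,j)\ge1$. In Steps 1--3 the constants depend only on $d,N,q$.

\emph{Step 1. If $y,y'\in Y$ and $|y-y'|\le s_{j+1}$, then $\nu(y',j+1)\le\nu(y,j)$.}
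Let $k=\nu(y,j)$ and $P=P^j_y$. For $n>k$ we have $s_{j+1}^n|\nabla^nP(y')|\le C\theta^{k+1}\mm(y,j)$. On the other hand,
\[
\max_ns_{j+1}^n|\nabla^nP(y')|\ge C^{-1}\max_ns_{j+1}^n|\nabla^nP(y)|\ge C^{-1}\theta^k\mm(y,j).
\]
Replacing $P$ by $P_{y'}^{j+1}$ changes the quantities at $y'$ by at most $\theta^{4N}\mm(y,j)$. The claim follows for small $\theta$. In particular, $\nu(y,\cdot)$ is nonincreasing.

\emph{Step 2. Suppose $\nu(y,l)=k$ for $j\le l<t$, and let $A=\nabla^kP_y^j(y)$. If $y+h\in Y$ and $s_{t-2}<|h|\le s_{j+1}$, then}
\begin{equation}\label{Ehom}
|A(h,\dots,h)|\le C\theta|A||h|^k .
\end{equation}
Let $A_l=\nabla^kP^l_y(y)$. By \eqref{Ecmp}, $|A_{l+1}-A_l|\le\theta^{-k}\epsilon_l|A_l|$, so $|A_l-A|\le\theta|A|$ for $j\le l<t$. Choose $l$ with $s_{l+1}<|h|\le s_l$. Then $j\le l-1$ and $l+2<t$. We expand $P=P^{l-1}_y$ about $y$.

For $n>k$ we have $|\nabla^nP(y)|\le C|A|s_{l-1}^{k-n}$, because $\nu(y,l-1)=k$. For $n<k$, we use $\nu(y,l+2)=k$ and \eqref{Ecmp} to get
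\[
s_{l+2}^n|\nabla^nP(y)|\le\mm(y,l+2)+\theta^{4N}\mm(y,l-1)\le C|A|s_{l+2}^k .
\]
In both cases $|\nabla^nP(y)||h|^n\le C\theta|A||h|^k$. Since $\phi(y+h)=0$, we also have $|P(y+h)|\le\theta^{4N}\mm(y,l-1)\le C\theta|A||h|^k$. This proves \eqref{Ehom}.

\emph{Step 3. Rectifiability.}
Let $\pi_e$ be the orthogonal projection onto $e^\perp$. By compactness there are $\kappa\in(0,1)$ and a finite set of unit vectors with this property: for every nonzero symmetric tensor $A$ of order $k\le N$, some $e$ in the set satisfies $|A(h,\dots,h)|\ge\kappa|A||h|^k$ whenever $|\pi_eh|\le\kappa|h|$. Let $e(y,j)$ be such a vector for $\nabla^{\nu(y,j)}P^j_y(y)$. Fix $\theta$ so that also $C\theta<\kappa$ in \eqref{Ehom}. Under the hypotheses of Step 2 we then have
\begin{equation}\label{Econe}
|\pi_{e(y,j)}h|>\kappa|h| .
\end{equation}
Each sequence $\nu(y,\cdot)$ is constant from some $j$ on. Split $Y$ into countably many sets on which this $j$ and $e(y,j)$ are fixed, and whose diameters are at most $s_{j+1}$. By \eqref{Econe}, with $t$ arbitrarily large, each of these sets lies in a Lipschitz graph.

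\emph{Step 4. Counting.}
We prove the following by induction on $k$. For $j_0\le j\le i$, every set $Y'\subset\{y\in Y:\nu(y,j)\le k\}$ of diameter at most $s_{j+1}$ can be covered by $C_k(s_j/s_i)^{d-1}$ balls of radius $s_i$. The case $k=N$ gives the area bound, and for $k=0$ the set is empty.

For $y\in Y'$ let $t(y)$ be the least $l\in[j,i]$ with $\nu(y,l)<k$, and put $t(y)=i$ if there is none. After splitting $Y'$ into boundedly many parts, we may assume that $e=e(y,j)$ and the residue of $t(y)$ modulo $3$ do not depend on $y$. Let $Y_l$ be a maximal subset of $\{t=l\}$ whose points are at mutual distance greater than $s_{l-2}$.

Take distinct points $y\in Y_l$ and $y'\in Y_{l'}$, with $l\ge l'$. If $l=l'$, then $|y-y'|>s_{l-2}>s_{l'+1}$. If $l\ge l'+3$, then $\nu(y',l')<k=\nu(y,l'+1)$, and Step 1 gives $|y-y'|>s_{l'+1}\ge s_{l-2}$. In both cases \eqref{Econe} applies at $y$ with $t=l$, and gives $|\pi_e(y-y')|>\kappa s_{l'+1}$. Therefore the discs in $e^\perp$ with centres $\pi_ey$ and radii $\kappa s_{l+1}/2$, for $y\in Y_l$ and $j\le l\le i$, are disjoint. They lie in one disc of radius $2s_{j+1}$, so
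\[
\sum_l(\#Y_l)\,s_l^{d-1}\le Cs_j^{d-1}.
\]
By maximality, $\{t=l\}$ is a union of at most $C\#Y_l$ sets of diameter at most $s_{l+1}$. Each of them can be covered by $C(s_l/s_i)^{d-1}$ balls of radius $s_i$: by the induction hypothesis if $l<i$, and trivially if $l=i$. Summing over $l$ completes the induction.
\end{proof}

\subsection{Zeros of Infinite Order}

\begin{lemma}\label{Lwhit}
There is $\tV\in C^\infty(\Rd)$ such that $V-\tV$, $G[\tV]$ and $\Psi[\tV]$ are flat at every point of $Z_\infty\cap\cD_0$.
\end{lemma}

\begin{proof}
Let $y,y'$ range over the compact set $Z_\infty\cap\cD_0$, and let $N$ be arbitrary. By Lemma~\ref{Ldich}(i) and \eqref{Etel}, each derivative of $V_{y,r}$ is bounded on $B_{r/2}(y)$, uniformly in $y$ and $r$. By \eqref{R3}, the limit $v_\beta(y)=\lim_{r\to0}\partial^\beta V_{y,r}(y)$ exists, with uniform error $O(r^N)$. For $r=4|y-y'|\le r_0$, \eqref{R3} also gives $\partial^\beta V_{y,r}(y')=v_\beta(y')+O(r^N)$.

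Taylor's formula for $V_{y,r}$ now shows that $(v_\beta)$ satisfies Whitney's compatibility conditions of every order. Let $\tV$ be a $C^\infty$ extension \cite{Whi}. By Taylor's formula again, $V_{y,r}-\tV=O(r^N)$ in $C^2(B_{r/2}(y))$. The assertions follow from \eqref{R1} and $G[V_{y,r}]=0$.
\end{proof}

\begin{definition}\label{Dtype}
A point $x_0\in Z_\infty$ is of \emph{finite type} if there are a smooth $\tV$ with $V-\tV$ flat at $x_0$, an integer $n>d$, and vector-valued analytic functions $Q_k$ near $j^k\tV(x_0)\in J^k$, $1\le k\le n+1$, with the following properties. Each $Q_k[\tV]$ is flat at $x_0$. There are $C$ and a neighbourhood of $j^{n+1}\tV(x_0)$ such that, for every smooth $u$, wherever $j^{n+1}u$ lies in this neighbourhood,
\begin{align}
|\nabla^{k-1}\Psi[u]|&\le C|Q_k[u]|,&&1\le k\le n,\label{Fa}\\
|\cA Q_k[u]|&\le C|Q_{k+1}[u]|+C|\nabla^kG[u]|,&&1\le k\le n,\label{Fb}\\
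|Q_{n+1}[u]|&\le C|Q_n[u]|+C|\nabla Q_n[u]|.\label{Fc}
\end{align}
\end{definition}

\begin{lemma}\label{Ltype}
\begin{itemize}
\item[(i)] Every compact set $K\subset Z_\infty\cap\cD_0$ which is not rectifiable contains a point of finite type.
\item[(ii)] If $F$ and $\Psi$ are affine in $(z,p)$, then every point of $Z_\infty$ is of finite type.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\tV$ from Lemma~\ref{Lwhit}. For a scalar function $Q$ on $J^k$, $k\ge1$, put
\[
\mathcal C_kQ=\sum_{i,j}a^{ij}\TD_i\TD_jQ-\sum_{|\beta|=k}(\partial_{p_\beta}Q)\,\TD^\beta G .
\]
The terms of order $k+2$ cancel, so $\mathcal C_kQ$ is a function on $J^{k+1}$.

In each case we find finitely generated modules $I_k$, $k\ge1$, consisting of analytic germs $Q$ at $j^k\tV(x_0)$ with $Q[\tV]$ flat at $x_0$, such that:
\begin{itemize}
\item[(a)] the components of $\Psi$ lie in $I_1$, and $\TD_i$ and $\mathcal C_k$ map $I_k$ into $I_{k+1}$;
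\item[(b)] for all large $n$, the module $I_{n+1}$ is generated by $I_n$ and $\TD_1I_n,\dots,\TD_dI_n$.
\end{itemize}
Let $Q_k$ be a finite list of generators of $I_k$. Then (a) gives \eqref{Fa} and \eqref{Fb}, while (b) and Leibniz' rule give \eqref{Fc}.

\emph{Proof of (ii).}
Let $\mathcal O$ be the Noetherian ring of analytic germs at $x_0$. Let $I_k$ be the $\mathcal O$-module of all $Q=g(x)+\sum_{|\beta|\le k}g_\beta(x)p_\beta$, with coefficients in $\mathcal O$, such that $Q[\tV]$ is flat at $x_0$. It is finitely generated, and (a) follows from Lemma~\ref{Lwhit}.

Put $\sym_kQ=\sum_{|\beta|=k}g_\beta\xi^\beta$. Since $\sym_{k+1}\TD_iQ=\xi_i\sym_kQ$, the sum $\bigoplus_k\sym_kI_k$ is a homogeneous ideal of $\mathcal O[\xi]$. By Hilbert's basis theorem,
\begin{equation}\label{Ehilb}
\sym_{n+1}I_{n+1}=\sum_i\xi_i\sym_nI_n\qquad\text{for all large }n.
\end{equation}
So for $Q\in I_{n+1}$ there are $R_i\in I_n$ such that $Q-\sum_i\TD_iR_i$ has order at most $n$, and hence lies in $I_n$. This proves (b).

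\emph{Proof of (i).}
Remove from $K$ the union of its rectifiable relatively open subsets, which is rectifiable by Lindel\"of's theorem. We may thus assume that no nonempty relatively open subset of $K$ is rectifiable. If a smooth function vanishes on such a subset, then so does its gradient, by the implicit function theorem. Hence all its derivatives vanish there.

Write $\gamma_k=j^k\tV$. For $x\in K$, let $I_k(x)$ be the ideal of analytic germs $Q$ at $\gamma_k(x)$ such that $Q[\tV]=0$ on $K$ near $x$. By the preceding remark and Lemma~\ref{Lwhit}, these ideals satisfy (a) and the flatness requirement. It remains to choose a point where (b) holds. We use twice that a bounded, integer-valued, lower semicontinuous function is locally constant on a dense open set.

\emph{Step 1. For $x$ in a dense open subset of $K$, $I_k(x)$ is the ideal of an analytic submanifold $\Gamma_k$, which is locally independent of $x$.}
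The dimension of $\{dQ(\gamma_k(x)):Q\in I_k(x)\}$ is lower semicontinuous in $x$. Work near a point where it is locally constant, equal to $l$. Choose $R_1,\dots,R_l$ in the ideal with independent differentials, and complete them to analytic coordinates $(R,t)$. Let $\Gamma_k=\{R=0\}$.

If $Q\in I_k(x)$, then $dQ$ lies in the span of the $dR_i$ at $\gamma_k(x')$, for all $x'\in K$ near $x$. So the first $t$-derivatives of $Q$ belong to $I_k(x)$. By induction, all $t$-derivatives of $Q$ vanish at $\gamma_k(x)$. By analyticity, $Q$ vanishes on $\Gamma_k$. Hence $R_1,\dots,R_l$ generate $I_k(x)$.

\emph{Step 2. For $x$ in a smaller dense open set, the projection $\Gamma_{k+1}\to\Gamma_k$ is a submersion at $\gamma_{k+1}(x)$.}
The projection maps $\Gamma_{k+1}$ into $\Gamma_k$ because $I_k\subset I_{k+1}$. Its rank at $\gamma_{k+1}(x)$ is lower semicontinuous in $x$; take a point where this rank is locally constant. All larger minors vanish on $\gamma_{k+1}(K)$ nearby, and hence on $\Gamma_{k+1}$ by Step 1. The projection therefore has constant rank, and its local image is an analytic submanifold of $\Gamma_k$. This image contains $\gamma_k(x')$ for all $x'\in K$ near $x$. Its defining functions thus lie in $I_k(x)$, so it coincides locally with $\Gamma_k$.

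\emph{Step 3. Finite generation.}
By Baire's theorem, some $x_0\in K$ satisfies Steps 1 and 2 for every $k\ge1$. Let $I_k=I_k(x_0)$, and now put
\[
\sym_kQ=\sum_{|\beta|=k}\partial_{p_\beta}Q(\gamma_k(x_0))\,\xi^\beta\in\RR[\xi].
\]
Identity \eqref{Ehilb} holds as before. Given $Q\in I_{n+1}$, choose $R_i\in I_n$ so that $Q'=Q-\sum_i\TD_iR_i$ has $\sym_{n+1}Q'=0$. Then $dQ'$ at $\gamma_{n+1}(x_0)$ is the pullback of a covector on $J^n$. By Step 2 this covector annihilates the tangent space of $\Gamma_n$, so it equals $dR$ for some $R\in I_n$.

Consequently the differentials of the elements of $I_n+\sum_i\TD_iI_n$ span the conormal space of $\Gamma_{n+1}$ at $\gamma_{n+1}(x_0)$. Functions which vanish on a submanifold, and whose differentials span its conormal space, generate its ideal. This proves (b).
\end{proof}

\subsection{Unique Continuation}
We use the Carleman estimate of Escauriaza and Vessella \cite{EV}, in the form of \cite[Theorem~2.1]{NRT}. Let $a$ be Lipschitz and uniformly elliptic on a ball $B_{R_*}$, with $a(0)=I$. There is a radial weight $w(x)=\omega(|x|)$, with $\omega(0)=0$ and $C^{-1}\le\omega'\le C$, such that
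\begin{equation}\label{Ecarl}
\tau^3\int w^{-1-2\tau}|g|^2+\tau\int w^{1-2\tau}|\nabla g|^2\le C\int w^{2-2\tau}|\cA g|^2
\end{equation}
for all large real $\tau$ and all $g\in C_c^\infty(B_{R_*}\setminus\{0\})$. Cutting off near the origin extends this to all $g\in C_c^\infty(B_{R_*})$ which are flat at $0$.

\begin{lemma}\label{Lucp}
If $x_0$ is of finite type, then $\phi=0$ on a neighbourhood of $x_0$.
\end{lemma}

\begin{proof}
Definition~\ref{Dtype} is invariant under affine changes of variables. So let $x_0=0$ and $a(0)=I$, and take $\cD_0$ centred at $0$. By flatness there is $A>0$ with
\begin{equation}\label{EA}
M(0,s)\le A(s/2)^{8(n+1)},\qquad0<s\le2r_0 .
\end{equation}
Call a pair $(R,\tau)$ \emph{good} if
\begin{equation}\label{Egood}
M(0,R+s)\le As^{n+1}\qquad\text{for }\tau^{-2}\le s\le r_0 .
\end{equation}
Write $h=\tau^{-1/2}$. We claim that there are $R_*>0$ and $\tau_*$ such that
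\begin{equation}\label{Eclaim}
(R,\tau)\text{ good},\quad\tau\ge\tau_*,\quad4h\le R\le R_*\quad\Longrightarrow\quad(R-4h,2\tau)\text{ good}.
\end{equation}
This proves the lemma. Indeed, by \eqref{EA}, the pair $(\tau_0^{-1/4},\tau_0)$ is good for large $\tau_0$. Iterating \eqref{Eclaim} decreases the radius by less than $14\tau_0^{-1/2}$ in total, while $\tau\to\infty$. For large $\tau_0$, \eqref{Egood} then gives $M(0,\frac12\tau_0^{-1/4})=0$.

In the proof of \eqref{Eclaim}, constants do not depend on $R$ or $\tau$.

\emph{Step 1. Smoothing.}
For $0<|x|<R$ put $\lambda(x)=|x|/\tau$ and $\phi^*(x)=M(x,2\lambda(x))$. Take a Whitney partition of unity $(\chi_i)$ on $B_R\setminus\{0\}$. Here $\chi_i$ is supported in $B_{\lambda(x_i)/2}(x_i)$ with $x_i\in B_R\setminus\{0\}$, the supports have bounded overlap, and $|\nabla^k\chi_i|\le C_k\lambda(x_i)^{-k}$. Define
\[
u=\sum_i\chi_iV_{x_i,\lambda(x_i)} .
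\]
Fix $x$, and write $V_x=V_{x,\lambda(x)}$. Applying \eqref{R3} to each term of $u-V_x=\sum_i\chi_i(V_{x_i,\lambda(x_i)}-V_x)$ gives
\begin{equation}\label{Eu}
|\nabla^k(u-V_x)(x)|\le C_k\lambda(x)^{2-k}\phi^*(x),\qquad k\ge0 .
\end{equation}
Since $G[V_x]=0$, it follows from \eqref{R1}, \eqref{R2} and \eqref{Ecomp} that
\begin{equation}\label{Eerr}
|\nabla^kG[u]|\le C_k\lambda^{-k}\phi^*,\qquad|\Psi[u]-\phi|\le C\lambda\phi^* .
\end{equation}
For fixed $\tau$, the function $u-\tV$ is flat at $0$, and each of its derivatives grows at most like a negative power of $|x|$. By interpolation on dyadic annuli, all its derivatives are flat at $0$. Thus $u$ extends smoothly to $B_R$, with the same Taylor series at $0$ as $\tV$.

\emph{Step 2. Control of the jet of $u$.}
We have $M(x,s)\le As^{n+1}$ for $\lambda(x)\le s\le r_0$. For $s\ge\tau^{-2}$ this is \eqref{Egood}. For smaller $s$ it follows from \eqref{EA}, because $|x|\le\tau s\le s^{1/2}$. Now \eqref{Etel} and \eqref{Eu} give $|\nabla^ku|\le C$ on $B_R$ for $k\le n+2$. Hence $j^{n+1}u$ stays within $CR$ of $j^{n+1}\tV(0)$. If $R_*$ is small, then \eqref{Fa}--\eqref{Fc} hold throughout $B_R$, and each $Q_k[u]$ is flat at $0$.

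\emph{Step 3. The Carleman estimate.}
Put $\|g\|_k=\|w^{-\tau}\lambda^kg\|_{L^2(B_R)}$. Applying \eqref{Ecarl} with $\tau+1-k$ in place of $\tau$, and using that $w$ is bounded, gives
\begin{equation}\label{Ecarl2}
\|g\|_{k-1}+\|\nabla g\|_k\le C\tau^{-1/2}\|\cA g\|_k,\qquad1\le k\le n .
\end{equation}
Let $\chi\in C_c^\infty(B_R)$ equal $1$ on $B_{R-h}$, with $|\nabla^k\chi|\le Ch^{-k}$ for $k\le2$. Put
\[
g_k=\chi Q_k[u],\qquad\Phi=\|\phi^*\|_0,\qquad\Theta=\tau\,\omega(R-2h)^{-\tau}.
\]
Note that $\Phi<\infty$ by flatness. The terms containing derivatives of $\chi$ are supported in $B_R\setminus B_{R-h}$, and are bounded by $C\tau$ by Step 2. So \eqref{Fb}, \eqref{Eerr} and \eqref{Ecarl2} give
\[
\|g_k\|_{k-1}+\|\nabla g_k\|_k\le C\tau^{-1/2}\big(\|g_{k+1}\|_k+\Phi+\Theta\big),\qquad1\le k\le n .
\]
By \eqref{Fc}, $\|g_{n+1}\|_n\le C(\|g_n\|_{n-1}+\|\nabla g_n\|_n+\Theta)$. Summing over $k$ and absorbing, we find for large $\tau$
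\begin{equation}\label{Eg}
\sum_{k=1}^n\|g_k\|_{k-1}\le C\tau^{-1/2}(\Phi+\Theta).
\end{equation}

\emph{Step 4. Return to $\phi$.}
Let $0<|x|<R-2h$. The ball $B_{6\lambda(x)}(x)$ lies in $B_{R-h}$, and on it $\lambda$ and $w^{-\tau}$ vary by bounded factors. If $y\in B_{5\lambda(x)}(x)$, then $|\phi(y)|\le\phi^*$ on $B_{\lambda(x)}(y)$. Therefore
\begin{equation}\label{Emean}
M(x,5\lambda(x))^2\le C\lambda(x)^{-d}\int_{B_{6\lambda(x)}(x)}(\phi^*)^2 .
\end{equation}
By \eqref{Eerr},
\[
\phi^*(x)\le\sup_{B_{2\lambda(x)}(x)}|\Psi[u]|+C\lambda(x)M(x,5\lambda(x)).
\]
We bound the first term by the rescaled embedding $W^{d,2}\subset L^\infty$ and \eqref{Fa}, using $n>d$. We bound the second by \eqref{Emean}. This gives
\[
\phi^*(x)^2\le C\lambda(x)^{-d}\int_{B_{6\lambda(x)}(x)}\Big(\sum_{k=1}^n\lambda^{2k-2}|g_k|^2+\tau^{-2}(\phi^*)^2\Big).
\]
Multiply by $w(x)^{-2\tau}$, integrate over $B_{R-2h}$, and use Fubini's theorem. The remaining annulus contributes at most $C\Theta$ to $\Phi$. With \eqref{Eg} we obtain $\Phi\le C\tau^{-1/2}\Phi+C\Theta$, so $\Phi\le C\Theta$ for large $\tau$.

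By \eqref{Emean}, $|\phi(x)|\le C\tau^{d/2}w(x)^{\tau-d/2}\,\Theta$ on $B_{R-3h}$. We have $R-3h\ge h$, and $\omega(R-3h)/\omega(R-2h)\le e^{-\kappa h}$ for some $\kappa>0$. Thus, for large $\tau$,
\[
M(0,R-3h)\le C\tau^{1+d}e^{-\kappa\sqrt\tau}\le A(2\tau)^{-2(n+1)} .
\]
This gives \eqref{Egood} for the pair $(R-4h,2\tau)$ when $(2\tau)^{-2}\le s\le\tau^{-2}$. For larger $s$ it is inherited from $(R,\tau)$. This proves \eqref{Eclaim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tzero}]
By Lemma~\ref{Lcover} and Lindel\"of's theorem, $Z\setminus Z_\infty$ is rectifiable. For every closed ball $\cD_0\subset\cD$, the set $(Z_\infty\cap\cD_0)\setminus\inte Z$ is compact, and by Lemma~\ref{Lucp} it contains no point of finite type. By Lemma~\ref{Ltype}(i) it is rectifiable. This proves (i).

In the affine case, Lemmas~\ref{Ltype}(ii) and~\ref{Lucp} show that the closed set $Z_\infty$ is also open. So $Z_\infty=\cD$ or $Z_\infty=\emptyset$. In the second case, cover a given compact set by finitely many of the balls in Lemma~\ref{Lcover}.
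\end{proof}

\section{Analyticity of Optimal Policies}\label{Sopt}
We use two facts about globally subanalytic sets and maps; see \cite{DM}. First, this class contains the compact subanalytic sets and the restrictions to them of analytic functions, and it is closed under definitions involving polynomial inequalities, Boolean operations and real quantifiers. Second, the domain of a globally subanalytic map has a finite partition into embedded analytic submanifolds, on each of which the map is analytic.

\begin{theorem}\label{Tmain}
Suppose (A1)--(A3) hold. For the discounted cost, the cost up to an exit time, and the ergodic cost (under (A4) or (A5)), there are an optimal policy $v^*\in\Udsm$ and a rectifiable set $\Sigma$, closed in $\cD$, such that $v^*$ and $V$ are analytic on $\cD\setminus\Sigma$.
\end{theorem}

\begin{proof}
For $\xi=(x,z,p)\in\cD\times\RR^{1+d}$, let $\hat\zeta(\xi)$ be the lexicographically least minimizer in \eqref{EH}. Its restriction to each compact cube is globally subanalytic. So $\cD\times\RR^{1+d}$ has a countable partition into embedded analytic submanifolds $S$ on which $\hat\zeta$, and hence $H$, is analytic. The policy $v^*=\hat\zeta[V]$ is Borel, and it is optimal by Section~\ref{PD}. Put
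\[
\cD_S=\{x\in\cD:j^1V(x)\in S\},\qquad
\Sigma=\cD\setminus\bigcup_S\inte\cD_S=\bigcup_S(\cD_S\setminus\inte\cD_S).
\]
This set is closed in $\cD$.

Let $x_0\in\cD_S$. Near $j^1V(x_0)$, choose an analytic retraction $\Pi$ onto $S$ and a Lipschitz constant $L>0$ for $H$. The functions
\[
F=H\circ\Pi,\qquad\Psi(\xi)=L\,(\xi-\Pi(\xi))
\]
are analytic. Locally $\{\Psi=0\}=S$ and $|H-F|\le|\Psi|$. By \eqref{EHJB}, inequality \eqref{Eineq} holds on a ball about $x_0$, and in that ball $Z=\cD_S$. By Theorem~\ref{Tzero}(i), the part of $\cD_S\setminus\inte\cD_S$ in the ball is rectifiable. Countably many such balls cover $\cD_S$, so $\Sigma$ is rectifiable.

If $x_0\in\inte\cD_S$, then $V$ solves the analytic elliptic equation $\cA V+F[V]=0$ near $x_0$. It is therefore analytic there \cite{Mor}. As $j^1V$ takes values in $S$ near $x_0$, the policy $v^*=\hat\zeta[V]$ is analytic there as well.
\end{proof}

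The conclusion for $V$ used only that $H$ is locally Lipschitz and subanalytic. It thus holds for $C^2$ solutions of \eqref{EHJB} with any such $H$, concave or not. Dimension $d-1$ is attained already for $b=0$, $\Act=[-1,1]$ and $c=1+\zeta\sin x_1$.

We obtain an area bound under the following structural assumption.
\begin{itemize}
\item[(A6)] There is a function $\ell(\zeta)$, analytic near $\Act$, such that $b$, $\delta$ and $c-\ell$ are affine in $\zeta$, with coefficients analytic in $x$. Moreover, either $m=1$, or $\Act$ is the closed unit ball and $\ell=0$.
\end{itemize}
This includes scalar bang-bang problems, scalar problems with quadratic control cost and saturation, and all problems with two actions.

\begin{theorem}\label{Tarea}
Suppose that, in addition to the hypotheses of Theorem~\ref{Tmain}, (A6) holds. Then $v^*$ and $\Sigma$ can be chosen so that $\Sigma$ also has locally bounded area. If $\Act=[-1,1]$ and $\ell=0$, then $v^*$ is locally constant off $\Sigma$ and has locally bounded variation in $\cD$.
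\end{theorem}

\begin{proof}
Write $H=F_0+\mathfrak h\circ\Psi_0$, where $F_0$ and $\Psi_0$ are analytic and affine in $(z,p)$, and
\[
\mathfrak h(s)=\min_{\zeta\in\Act}[s\cdot\zeta+\ell(\zeta)],\qquad s\in\RR^m .
\]
The function $\mathfrak h$ has a global Lipschitz constant $L>0$. There is a minimizer $\hat\zeta(s)$ which is analytic outside a finite set $\Lambda$. For $m=1$ this follows from the two facts above, and for the ball we take $\hat\zeta(s)=-s/|s|$ and $\Lambda=\{0\}$. Put $\psi=\Psi_0[V]$ and $v^*=\hat\zeta\circ\psi$. This policy is optimal.

For each $s\in\Lambda$, inequality \eqref{Eineq} holds on all of $\cD$ with $F=F_0+\mathfrak h(s)$ and $\Psi=L(\Psi_0-s)$. If $\psi\equiv s$ for some $s\in\Lambda$, then $v^*$ is constant, $V$ solves a linear analytic equation, and we take $\Sigma=\emptyset$. Otherwise let $\Sigma=\psi^{-1}(\Lambda)$. By Theorem~\ref{Tzero}(ii) it has locally bounded area. In particular it has no interior, so it is rectifiable by Theorem~\ref{Tzero}(i). Off $\Sigma$ the equation is analytic, and hence so are $V$ and $v^*$.

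In the last case, take $\Lambda=\{0\}$, so that $v^*$ is constant or equals $-\sgn\psi$ off $\Sigma$. The mollification of $v^*$ at scale $\eta$ has gradient at most $C/\eta$, supported in a set whose volume is locally $O(\eta)$. This gives the bound on the variation.
\end{proof}

\section{Near Optimal Smooth Policies and Necessity of the Assumptions}\label{Ssmooth}
In this section we consider the discounted cost. Let $\Sigma^\eta$ be the closed $\eta$-neighbourhood of $\Sigma$.

\begin{theorem}\label{Tsmooth}
Suppose (A1)--(A3) hold.
\begin{itemize}
\item[(i)] Let $\Act$ be convex, and take $v^*,\Sigma$ from Theorem~\ref{Tmain}. There are $C^\infty$ policies $v_\eta\in\Udsm$, equal to $v^*$ outside $\Sigma^\eta$, such that $\cJ_\alpha^{v_\eta}(x)\to V_\alpha(x)$ as $\eta\to0$, for every $x$.
\item[(ii)] Let $\Act=[-1,1]$, let $b$ and $c$ be affine in $\zeta$, and let $b,\sigma,c$ be $\mathbb Z^d$-periodic in $x$. Take $v^*,\Sigma$ from Theorem~\ref{Tarea}. Then, for $0<\eta\le1$, such policies can be chosen with
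\[
\sup|\nabla v_\eta|\le C/\eta,\qquad\sup_x\big(\cJ_\alpha^{v_\eta}(x)-V_\alpha(x)\big)\le C\eta^2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Take a smooth $\chi_\eta\colon\Rd\to[0,1]$ which vanishes near $\Sigma$, equals $1$ outside $\Sigma^\eta$, and satisfies $|\nabla\chi_\eta|\le C/\eta$. Fix $\zeta_0\in\Act$ and put $v_\eta=\chi_\eta v^*+(1-\chi_\eta)\zeta_0$. This policy is smooth. Since $\Sigma$ is closed and null, $v_\eta\to v^*$ almost everywhere, and hence in the Borkar topology. The map $v\mapsto\cJ^v_\alpha(x)$ is continuous in that topology \cite[Theorem~3.1]{PY-EJP}. This proves (i).

In (ii), the gradient bound holds because $v^*$ is locally constant off $\Sigma$. The function $\psi$ from the proof of Theorem~\ref{Tarea} is $C^1$, periodic, and zero on $\Sigma$. By It\^o's formula and \eqref{EHJB},
\[
\cJ^{v_\eta}_\alpha(x)-V_\alpha(x)=\Exp^{v_\eta}_x\int_0^\infty e^{-\alpha t}\big(|\psi|+\psi v_\eta\big)(X_t)\,dt
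\le C\eta\int_0^\infty e^{-\alpha t}\,\mathbb P_x^{v_\eta}(X_t\in\Sigma^\eta)\,dt .
\]
The area bound and periodicity give $|\Sigma^\eta\cap B_r(y)|\le C\eta r^{d-1}$ for all $y$ and all $r\le1$. The drifts are bounded uniformly in $\eta$. So, for $t\le1$, the transition density is at most $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$, with $C$ independent of $\eta$ \cite{Aronson}. Summing over a grid of mesh comparable to $\sqrt t$ gives $\mathbb P^{v_\eta}_x(X_t\in\Sigma^\eta)\le C\eta t^{-1/2}$. By the Markov property, this probability is at most $C\eta$ for $t\ge1$. Integration in $t$ proves (ii).
\end{proof}

For the examples, let $K\subset\RR$ be a Cantor set of positive measure. In each bounded gap of $K$ place one positive and one negative smooth bump, with disjoint supports. If the amplitudes decrease fast enough, the sum $f$ of the bumps satisfies $f,|f|\in C_c^\infty(\RR)$. It takes both signs in every neighbourhood of every point of $K$. Let $\Act=[-1,1]$ and $\alpha=1$.

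\begin{example}[Smooth data]\label{Ex1}
Take $\sigma=I$, $b=\zeta e_1$ and $c=|f(x_1)|+\zeta f(x_1)$. These data are $C^\infty$, and $V_\alpha=0$. The law of $X_t$ is equivalent to Lebesgue measure for $t>0$. So every optimal stationary policy equals $-\sgn f(x_1)$ almost everywhere on $\{f(x_1)\ne0\}$. It is therefore discontinuous at every point of $K\times\RR^{d-1}$.
\end{example}

\begin{example}[Analytic data without noise]\label{Ex2}
Take $d=3$, $\sigma=0$ and $b=\big(1,0,\zeta/(1+e^{x_1})\big)$. Let $g(x_1,\cdot)$ be the bounded solution of the heat equation $\partial_tu=u''$ with initial value $f$, evaluated at time $e^{-x_1}$. Put $\Xi(x)=g(x_1,x_2)\tanh x_3$ and
\[
c=C+e^{x_1}\,b\cdot\nabla\Xi=C-\partial_2^2g\,\tanh x_3+\frac{\zeta\,e^{x_1}g}{(1+e^{x_1})\cosh^2x_3}.
\]
The data are analytic and bounded, and $c\ge0$ for large $C$. Integrating along a trajectory gives
\[
\cJ^U_\alpha(x)=C+e^{x_1}\Big[f(x_2)\tanh\Big(x_3+\int_0^\infty\frac{U_t\,dt}{1+e^{x_1+t}}\Big)-\Xi(x)\Big],
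\]
where $U_t$ stands for the mean action. If $f(x_2)\ne0$, optimality forces $U_t=-\sgn f(x_2)$ for almost every $t$. So every optimal stationary policy takes this value arbitrarily near each such $x$. It is therefore discontinuous at every point of $\RR\times K\times\RR$.
\end{example}

\section*{Conclusion}
For nondegenerate drift-controlled diffusions with analytic data and a compact subanalytic action set, each of the three stationary criteria considered here admits an exactly optimal policy which is analytic outside a closed rectifiable set. Under (A6) this set has locally bounded area. The examples show that both the noise and the analyticity are needed. Three questions remain open: whether the area is locally finite without (A6), whether a similar result holds for the finite horizon cost, and what happens when the diffusion matrix is controlled.

\end{document}
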